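# Sharp Limits of Stability Inheritance for Nonlinear MPPI: A Temperature-to-Noise Floor and Log-Normal Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model Predictive Path Integral (MPPI) control is known to inherit finite-horizon practical stability from a nominal MPC law that is contracting and has a unique minimizer. This paper determines how much survives over an infinite horizon when only a Control Lyapunov Function (CLF) terminal cost is kept. We consider plants $x^+=a(x)+Bu+w$ with bi-Lipschitz drift and Gaussian noise of level $\sigma$. The input cost is quadratic, and the state costs grow quadratically but need not be convex.

The main result is a three-state example in which infinite-sample MPPI at temperature $\lambda\le1$, started at the equilibrium, reaches $L^p$ norm at least $c(\sqrt p\,\sigma+e^{cp}\lambda/\sigma)$. Reducing the process noise can therefore increase the error without bound. Up to unit distance, the effect occurs with polynomially many samples. A matching upper bound holds throughout the class, globally and for all time, for infinite-sample MPPI with small temperature, unsaturated inputs and a bounded warm start fixed one step ahead.

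Two further infinite-sample examples complete the picture. An analytic plant has log-normal tails at low temperature for every prediction horizon, although its nominal MPC loop is sub-Gaussian. With a singular drift, MPPI can diverge almost surely at every temperature, even when nominal MPC is contracting and has a unique nondegenerate minimizer.

## I. Introduction

MPPI [2] replaces the minimization in MPC by a weighted average of sampled control sequences. Yoon and Kim [1] showed that, on nonlinear systems, this average inherits the stability of the MPC law it approximates. Their certificate requires a CLF terminal cost, a contraction metric and a unique nondegenerate minimizer. It holds over a finite horizon, on the event that the state stays in a compact set. Its temperature and noise floors are separate terms, each of which vanishes with its own parameter.

They explain that uniqueness is needed because the Gibbs weights could otherwise split between minimizers. Such splitting is common in the tasks for which MPPI is chosen, and they make no stability claim for their own obstacle example.

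### Problem Formulation

> *Can the inheritance theorem be freed of contraction, uniqueness and the finite horizon, and what is then the smallest possible residual floor?*

For additive inputs and an invertible drift, we answer this in the infinite-sample limit. Inheritance survives at low temperature, and the worst-case $L^p$ floor has order

$$\sqrt p\,\sigma+e^{\Theta(p)}\,\frac{\lambda}{\sigma}.$$

Nominal MPC has only the first term. The second is the cost of averaging. It increases as the noise decreases, and its growth in $p$ is that of a log-normal law.

### Relationship to [1]: Two Additional Difficulties

1. *There is no reference input to approximate.* Near a tie between two plans, the MPPI input can be far from both. We work with the variance of the Gibbs law instead.
2. *Ties tend to be short-lived.* A small asymmetry selects one plan. A lower bound needs a plant that recreates the tie at every step while the state grows.

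### Contributions

1. **Lower bound (Theorem 1, Corollary 1).** A piecewise linear plant with prediction horizon one attains the floor above. When $\sigma=2\lambda\to0$, MPPI with $M\ge\lambda^{-5}$ samples still moves from the equilibrium to distance one with probability bounded away from zero.
2. **Matching upper bound (Theorem 2).** Under Assumptions 1–3 and at low temperature, no problem has a larger floor, up to constants including the one in the exponent.
3. **Sharp localization radius (Theorem 3).** For an analytic plant at low temperature, with any prediction horizon, the largest excursion in $T$ steps is $\exp\Theta(\sqrt{\log T})$. For nominal MPC it is $O(\sqrt{\log T})$.
4. **Failure without invertibility (Proposition 1).** The structural assumptions of [1] alone allow almost-sure divergence at every temperature.

Apart from Corollary 1, these results concern infinite-sample MPPI without input saturation.

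### Paper Organization

Earlier work is reviewed in Section II, and the setting is fixed in Section III. Section IV contains the examples and proofs. Section V describes their scope, and Section VI concludes.

## II. Related Work

### A. Theoretical Analysis of MPPI

*Stability certificates.* The closest work is [1], whose linear counterpart is [3]. Lei, Nešić and Pu [4] remove contraction and smoothness and prove semi-global practical recurrence for deterministic plants. They retain a unique minimizer, as does the optimization analysis of Fiedler and Borghi [5].

*Instability.* Ito, Honda and Wasa [6] show that insufficient exploration destabilizes infinite-sample MPPI on unstable linear plants. Yan [7] designs warm starts that restore stability. That instability disappears at low temperature when the sampling covariance is fixed. Ours comes from nonconvexity and persists at arbitrarily low temperature.

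### B. Mode Averaging

Kappen [8] studied symmetry breaking in path integral control. It is well known that MPPI can average two good plans into a bad one, and this has motivated mode-seeking and mixture variants [9], [10]. To our knowledge, neither the $\lambda/\sigma$ floor nor the log-normal tail has been identified before.

### C. Proof Techniques

Lemma 1 uses the classical shift argument [11], and Lemma 2 is a Laplace estimate. Lemma 4 uses the exponential-family identity behind Tweedie's formula [12]. Its underlying idea, that a random linear perturbation makes coexistence of modes unlikely, is familiar from statistical mechanics [13]. The sampling estimate in Corollary 1 is of a standard type [14], as is the nested-interval construction in Theorem 3.

## III. Problem Formulation and Assumptions

### A. System and Cost

Consider

$$x_{k+1}=f(x_k,u_k)+w_k,\qquad f(x,u)=a(x)+Bu,$$

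where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $x_0$ is deterministic. The $w_k\sim\mathcal N(0,\sigma^2I)$ are independent, with $\sigma>0$. We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

For $U=(u_0,\dots,u_{N-1})$ and its noise-free rollout from $x$, let

$$J(x,U)=\sum_{i=0}^{N-1}\ell(x_i,u_i)+V_f(x_N),\qquad \ell(x,u)=q(x)+u^\top Ru,\quad R\succ0.$$

Put $J^*(x)=\min_UJ(x,U)$ and $W=\sqrt{J^*}$. Nominal MPC applies the first block of a measurably chosen minimizer.

### B. MPPI Control Law

As in [1], MPPI draws $M$ sequences from $\mathcal N(\bar U,I_N\otimes\Sigma_\epsilon)$, where $\Sigma_\epsilon\succ0$. It averages them with weights $e^{-J/\lambda}$ and applies the first block. As $M\to\infty$, the average tends to $\hat U=\mathbb E_\nu U$, where

$$\nu(dU)\propto e^{-H(U)/\lambda}\,dU,\qquad H(U)=J(x,U)+\frac\lambda2\sum_i(u_i-\bar u_i)^\top\Sigma_\epsilon^{-1}(u_i-\bar u_i).$$

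The infinite-sample input and the Gibbs variance are

$$u^\infty=\mathbb E_\nu u_0,\qquad v(x,\bar U)=\mathbb E_\nu|u_0-u^\infty|^2.$$

### C. Assumptions

**Assumption 1 (CLF Terminal Cost and Growth).** The map $a$ is Lipschitz and $a(0)=0$. Each $F\in\{q,V_f\}$ satisfies

$$F(0)=0,\qquad F(x)\ge c|x|^2,\qquad |F(x)-F(x')|\le C(|x|+|x'|)|x-x'|.$$

For every $x$ there is a $u$ with $\ell(x,u)+V_f(f(x,u))\le V_f(x)$.

**Assumption 2 (Invertible Drift).** The map $a$ is a bijection with a Lipschitz inverse.

**Assumption 3 (Bounded Warm Start).** The sequence $\bar U_0$ is deterministic with $|\bar U_0|\le D$, and $\bar U_{k+1}=\Psi(x_k,\hat U_k)$ for a Lipschitz map $\Psi$ with $|\Psi|\le D$.

Assumption 3 covers the zero sequence and the usual shift projected onto a ball. Assumption 1 allows obstacles: after adding to $q$ a nonnegative Lipschitz penalty that vanishes near the origin, a large multiple of $V_f$ is again a CLF.

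Positive constants $c,C$ may change from line to line and depend on the problem data, including $N,\Sigma_\epsilon,D$. Except where stated, they do not depend on $\lambda\le1$, $\sigma$, $p$, the time or the state.

## IV. Main Results

We begin with two estimates that do not use invertibility. We then prove the lower bound, show that it cannot be raised, and give the two analytic examples.

### A. Nominal Decrease and Gibbs Concentration

**Lemma 1 (Value Function).** Under Assumption 1, $\sqrt J$ and $W$ are Lipschitz, $\sqrt J\ge c(|x|+|U|)$, and $c|x|\le W(x)\le C|x|$. For every $U$,

$$J^*(f(x,u_0))\le J(x,U)-q(x).\tag{1}$$

Nominal MPC satisfies $\|x_k\|_p\le C\beta_0^k|x_0|+C\sqrt p\,\sigma$ for some $\beta_0\in(0,1)$ and all $p\ge1$.

*Proof.* The lower bound on $J$ is immediate. The rollout is Lipschitz in $Z=(x,U)$ and vanishes at $Z=0$, so $|J(Z)-J(Z')|\le C(|Z|+|Z'|)|Z-Z'|$. Dividing by $\sqrt{J(Z)}+\sqrt{J(Z')}$ shows that $\sqrt J$ is Lipschitz. Minimizing over $U$ gives the claims about $W$.

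Shifting $U$ and appending the CLF input proves (1). Choose $\beta_0\in(0,1)$ with $q\ge(1-\beta_0^2)W^2$. Under nominal MPC, (1) gives $W(x_{k+1})\le\beta_0W(x_k)+C|w_k|$. Finally, $\|w_k\|_p\le C\sqrt p\,\sigma$. ∎

**Lemma 2 (Near-Optimality of the Gibbs Law).** Under Assumption 1, let $\lambda\le1$, $|\bar U|\le D$, $h=\sqrt H$ and $h_*=\min h$. Then

$$\mathbb E_\nu(h-h_*)^2\le C\lambda,\tag{2}$$

$$(\mathbb E_\nu J)^{1/2}\le W(x)+C\sqrt\lambda\,(1+|x|),\qquad(\mathbb E_\nu|U|^2)^{1/2}\le C(|x|+\sqrt\lambda).\tag{3}$$

For fixed $\lambda>1$, the same holds with constants depending on $\lambda$.

*Proof.* The function $h$ is $C$-Lipschitz and $h\ge c|U|$. Both properties survive the rescaling $h\mapsto h(\sqrt\lambda\,\cdot)/\sqrt\lambda$. It therefore suffices to prove (2) with right side $C$ for a density proportional to $e^{-h^2}$.

Let $d=mN$. Integrating over the ball of radius $(1+h_*)^{-1}$ around a minimizer gives

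$$\int e^{-h^2}\ge c(1+h_*)^{-d}e^{-h_*^2}.$$

Let $t\ge1$ and $r=h_*+t$. On $\{h\ge r\}$ we have $h^2\ge r^2-1+c|U|^2/r^2$, so the integral over this set is at most $Cr^de^{-r^2}$. Hence

$$\nu(h\ge h_*+t)\le C(1+h_*)^{2d}t^de^{-2h_*-t^2}\le Ct^de^{-t^2},$$

which proves (2). Evaluating $h$ at a minimizer of $J$ gives $h_*\le W(x)+C\sqrt\lambda(1+|x|)$. Now (3) follows from $c|U|\le\sqrt J\le h$. ∎

### B. Main Lower Bound

**Example 1.** Let $x=(z,y,s)$, $N=1$, $\Sigma_\epsilon=I_2$ and $\bar U_k=0$. Parenthesized superscripts denote coordinates. Define

$$f(x,u)=\big(g(z,y),\ s+u^{(1)},\ y+u^{(2)}\big),$$

$$g(z,y)=\operatorname{sgn}(z)\min\Big\{2|z|,\ \max\{|z|/2,\ 3|z|-|y|\}\Big\},$$

$$\ell=|x|^2+|u|^2,\qquad V_f=100z^2+250(|y|-3|z|)^2+2000(s^2+|z||s|).$$

The coordinate $z$ doubles unless a brake $y$ is applied, and either sign of $y$ works. The coordinate $s$ decides which sign is cheaper, but the penalty $|z||s|$ recenters $s$ at every step. The noise separates the costs of the two choices by only about $\sigma|z|$. This gap stays below the temperature until $|z|$ is of order $\lambda/\sigma$.

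*Verification of the assumptions.* The map $g$ is 1-Lipschitz in $y$ and increasing in $z$ with slopes in $[1/2,3]$. This gives Assumption 2. Put $\zeta=g(z,y)$ and $\Delta=\big||y|-3|z|\big|$. Since $g(z,3|z|)=z/2$, we have $|\zeta|\le|z|/2+\Delta$. Steering to $(\zeta,3\zeta,0)$ gives

$$\ell+V_f(f)\le z^2+2y^2+3s^2+118\zeta^2\le96z^2+240\Delta^2+3s^2\le V_f(x).$$

Thus $V_f$ is a CLF and $V_f\ge|x|^2$. The other conditions of Assumptions 1 and 3 are immediate.

**Lemma 3 (A Tie That Renews Itself).** In Example 1, let $\lambda\le1$, $b(z)=\min\{z,\lambda/z\}$ and

$$\mathcal C=\{z>0,\ |y|\le z,\ |s|\le b(z)/200\}.$$

If $x\in\mathcal C$, $|\tilde w^{(1)}|,|\tilde w^{(2)}|\le z/4$ and $|\tilde w^{(3)}|\le b(z)/1000$, then $f(x,u^\infty)+\tilde w$ lies in $\mathcal C$ and has first coordinate $2z+\tilde w^{(1)}$.

*Proof.* On $\mathcal C$ we have $\zeta=2z$. Put $S=2+\lambda\le3$. Under $\nu$, the variables $Y=s+u^{(1)}$ and $X=y+u^{(2)}$ are independent, with densities proportional to $e^{-\Phi_1/\lambda}$ and $e^{-\Phi_2/\lambda}$, where

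$$\Phi_1=250(|Y|-3\zeta)^2+\tfrac S2(Y-s)^2,\qquad\Phi_2=2000(X^2+\zeta|X|)+\tfrac S2(X-y)^2.$$

Integration by parts gives $\mathbb E\Phi_i'=0$ and $\mathbb E[Y\Phi_1']=\mathbb E[X\Phi_2']=\lambda$. Below, $\zeta$ is held fixed when $s$ or $y$ varies.

*Step 1: The brake is averaged away.* From $\operatorname{Cov}(Y,\Phi_1')=\lambda$,

$$500\operatorname{Var}Y\le\lambda+1500\,\zeta\sqrt{\operatorname{Var}Y}\le\lambda+2250\zeta^2+250\operatorname{Var}Y.$$

So $\operatorname{Var}Y\le\lambda/250+9\zeta^2$ for every $s$. The mean vanishes at $s=0$, and $\partial_s\mathbb EY=S\operatorname{Var}Y/\lambda$. Therefore

$$|\mathbb EY|\le|s|(1+108z^2/\lambda)\le109z/200.$$

*Step 2: The tie is restored.* Since $\operatorname{Cov}(X,\operatorname{sgn}X)\ge0$, the same argument gives $\operatorname{Var}X\le\lambda/4000$ and $|\mathbb EX|\le|y|/1000$. Also,

$$\lambda=\mathbb E[X\Phi_2']\ge(2000\zeta-3|y|)\,\mathbb E|X|\ge1000z\,\mathbb E|X|.$$

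Together these give $|\mathbb EX|\le b(z)/1000$.

*Step 3: Adding the perturbation.* We obtain $z^+\in[7z/4,9z/4]$, $|y^+|\le z$ and $|s^+|\le b(z)/500$. Since $b(z^+)\ge4b(z)/9$, the new state lies in $\mathcal C$. ∎

**Theorem 1 (Temperature-to-Noise Floor).** Apply infinite-sample MPPI to Example 1 with $x_0=0$. There are absolute constants $c,C>0$ such that, for all $0<\lambda\le1$, $\sigma>0$, $t\ge2$ and $p\ge1$,

$$\sup_k\Pr\big(|x_k|\ge t\lambda/\sigma\big)\ge e^{-C\log^2t},\tag{4}$$

$$\sup_k\|x_k\|_p\ge c\Big(\sqrt p\,\sigma+e^{cp}\frac\lambda\sigma\Big).\tag{5}$$

*Proof.* Let $\kappa=\lambda/\sigma^2$. If $t\kappa\le2$, then $t\lambda/\sigma\le2\sigma$, and (4) follows from $z_1=w_0^{(1)}$. Otherwise set $k=\lceil\log_2(t\kappa)\rceil$ and $\eta_j=b(2^j\sigma)/8000$.

*Step 1: An escape event.* Let $E$ be the event that

$$w_0^{(1)}\in[4\sigma,6\sigma],\qquad|w_j^{(1)}|\le j\sigma/4\quad(1\le j<k),$$

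$$|w_j^{(2)}|\le2^j\sigma/8,\qquad|w_j^{(3)}|\le\eta_j\quad(0\le j<k).$$

For later use, we allow the input at time $j$ to differ from $u^\infty$ by at most $\eta_j$. We claim that on $E$,

$$x_j\in\mathcal C,\qquad2^j\sigma\le z_j\le4\cdot2^j\sigma\qquad(1\le j\le k).\tag{6}$$

At the origin $u^\infty=0$ by symmetry. Hence $z_1\in[4\sigma,6\sigma]$, $|y_1|\le\sigma/4$ and $|s_1|\le b(\sigma)/4000\le b(z_1)/200$. This is (6) for $j=1$.

Suppose (6) holds up to $j<k$. Then $b(z_j)\ge2000\eta_j$, so Lemma 3 applies to the sum of the noise and the input error. Thus $x_{j+1}\in\mathcal C$, and

$$\Big|\frac{z_{j+1}}{2^{j+1}}-\frac{z_1}2\Big|\le\sum_{i\ge1}\frac{i\sigma}{2^{i+3}}=\frac\sigma4.$$

This proves (6). In particular, $z_k\ge t\lambda/\sigma$ on $E$.

*Step 2: Its probability.* Let $\phi(r)=\Pr(|\mathcal N(0,1)|\le r)$. The products $\prod_{j\ge1}\phi(j/4)$ and $\prod_{j\ge0}\phi(c2^j)$ are positive, and $\phi(\min\{r,r'\})\ge\phi(r)\phi(r')$. Therefore

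$$\Pr(E)\ge c\prod_{j=0}^{k-1}\phi(c\kappa2^{-j}).$$

The factors with $\kappa2^{-j}\ge1$ have product at least $\prod_{i\ge0}\phi(c2^i)$. Every $j<k$ satisfies $\kappa2^{-j}>1/t$. So at most $1+\log_2t$ factors remain, and each is at least $c/t$. This proves (4).

*Step 3: Moments.* By (4), $\sup_k\|x_k\|_p\ge t\,e^{-C\log^2t/p}\lambda/\sigma$. Taking $t=2e^{\theta p}$ with a small absolute $\theta>0$ gives $ce^{cp}\lambda/\sigma$. Also $\|x_1\|_p\ge c\sqrt p\,\sigma$. ∎

**Corollary 1 (Polynomially Many Samples).** There are absolute constants $\lambda_1,\bar u_1>0$ such that (4) also holds for finite-sample MPPI whenever

$$\lambda\le\lambda_1,\qquad M\ge\lambda^{-5},\qquad t\lambda/\sigma\le1.$$

The input may be saturated at any level $\bar u\ge\bar u_1$. In particular, if $\sigma=2\lambda\to0$, then $\sup_k\Pr(|x_k|\ge1)\ge c$, while nominal MPC has $\sup_k\mathbb E|x_k|=O(\lambda)$.

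*Proof.* The case $t\kappa\le2$ is unchanged. Otherwise, $\sigma\ge2\lambda$ and $2^j\sigma\le1$ for $j<k$. Hence $\eta_j\ge\lambda/8000$ and $k\le1+\log_2(1/\lambda)$. Moreover, $|x_j|\le12$ for $j<k$ as long as (6) holds.

Fix $|x|\le12$ and use the weights $\omega=e^{-(J-J^*)/\lambda}\le1$. Integrating over a disc of radius $\lambda$ around a minimizer gives $Z:=\mathbb E\omega\ge c\lambda^2$. The sampling error is the sample mean of $\omega(U-u^\infty)$ divided by that of $\omega$. The numerator has mean zero and second moment at most $Zv/M$. The denominator has mean $Z$ and variance at most $Z/M$. By Chebyshev's inequality and (3),

$$\Pr(|u^{\rm MPPI}-u^\infty|>\eta_j)\le\frac4{MZ}\Big(1+\frac v{\eta_j^2}\Big)\le C\lambda.$$

When the error is at most $\eta_j$, the input is bounded by an absolute constant, so saturation is inactive. The samples are independent of the process noise. Successive conditioning therefore shows that (6) holds with probability at least $(1-C\lambda)^k\Pr(E)$, which exceeds $\Pr(E)/2$ for small $\lambda$. ∎

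### C. Matching Upper Bound

At a tie, the Gibbs variance can be of order $|x|^2$. Its average over one step of noise is much smaller.

**Lemma 4 (Noise-Averaged Variance).** Under Assumptions 1 and 2, let $\lambda\le1$ and $w\sim\mathcal N(0,\sigma^2I)$. For fixed $\hat x$ and fixed $|\bar U|\le D$,

$$\mathbb E\,v(\hat x+w,\bar U)\le C\frac\lambda\sigma\big(|\hat x|+\sigma+\sqrt\lambda\big).\tag{7}$$

*Proof.* *Step 1: The variance is a derivative.* The term $q(x)$ cancels on normalization, so $\nu$ depends on $x$ only through $\xi=a(x)$. Let $\mu(\xi)$ and $\Gamma(\xi)$ be the mean and covariance of $u_0$, and put $S=2R+\lambda\Sigma_\epsilon^{-1}$.

The future states depend on $(\xi,u_0)$ only through $\xi+Bu_0$. The rest of $H$ is quadratic in $u_0$ with Hessian $S$. Hence the law of $u_0+t$ at $\xi+Bt$ is the law of $u_0$ at $\xi$, reweighted by $e^{t^\top Su_0/\lambda}$. Differentiating its mean gives

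$$\Gamma(\xi)S=\lambda\big(I+\partial_t\mu(\xi+Bt)|_{t=0}\big).$$

Since $S\succeq2R$, it follows that

$$v=\operatorname{tr}\Gamma\le C\lambda\Big(m+\sum_{j=1}^m\partial_{B_j}\mu_j\Big),\tag{8}$$

where $\partial_{B_j}$ is the derivative along the $j$th column of $B$.

*Step 2: Gaussian integration by parts.* Let $L$ be a Lipschitz constant for both $a$ and $a^{-1}$. By a change of variables, the density of $a(\hat x+w)$ is at most $L^{2n}$ times that of

$$\Xi=a(\hat x)+L\sigma Z,\qquad Z\sim\mathcal N(0,I).$$

As $v\ge0$, it suffices to bound $\mathbb E\operatorname{tr}\Gamma(\Xi)$. By (3) and Assumption 2, $|\mu(\xi)|\le C(|\xi|+\sqrt\lambda)$, and $\Gamma$ grows at most quadratically. We may thus integrate by parts along $B_j$:

$$\mathbb E\,\partial_{B_j}\mu_j(\Xi)=\frac{\mathbb E[\mu_j(\Xi)B_j^\top Z]}{L\sigma}\le\frac C\sigma\big(|\hat x|+\sigma+\sqrt\lambda\big).$$

Substituting in (8) proves (7). ∎

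**Theorem 2 (Global Inheritance from a CLF).** Under Assumptions 1–3, there are $\lambda_0\in(0,1]$ and $\beta\in(0,1)$ such that infinite-sample MPPI satisfies

$$\|x_k\|_p\le C\beta^k|x_0|+C\sqrt p\,\sigma+e^{Cp}\frac\lambda\sigma\tag{9}$$

for all $\lambda\le\lambda_0$, $\sigma>0$, $p\ge1$, $k\ge0$ and $x_0$. Consequently, for all large $r$,

$$\sup_k\Pr(|x_k|\ge r)\le e^{-c'\log^2r},\tag{10}$$

where $c'>0$ and the threshold on $r$ may depend on $\lambda,\sigma,x_0$.

*Proof.* It suffices to treat $p\ge2$.

*Step 1: One-step decrease.* Put $r_0=C\sqrt\lambda(1+W(x))$. By (1), (3) and Jensen's inequality,

$$\mathbb E_\nu W(f(x,u_0))\le\big((W+r_0)^2-(1-\beta_0^2)W^2\big)^{1/2}\le\beta_0W+r_0/\beta_0.$$

Since $W$ is Lipschitz, replacing $u_0$ by its mean costs at most $C\sqrt v$. For small $\lambda_0$ there is therefore a $\beta_1<1$ with

$$W(f(x,u^\infty))\le\beta_1W(x)+C\sqrt\lambda+C\sqrt v.$$

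For $k\ge1$, write $x_k=\hat x_k+w_{k-1}$ and $v_k=v(x_k,\bar U_k)$. Then

$$W(\hat x_{k+1})\le\beta_1W(\hat x_k)+C\big(|w_{k-1}|+\sqrt\lambda+\sqrt{v_k}\big).\tag{11}$$

*Step 2: Moments of the variance.* By Assumption 3, $w=w_{k-1}$ is independent of $(\hat x_k,\bar U_k)$. Condition on this pair and set $\rho=|\hat x_k|+\sqrt\lambda+\sqrt p\,\sigma$. By (3), $\sqrt{v_k}\le C(\rho+|w|)$. Also $p|w|/\rho\le p+|w|^2/(4\sigma^2)$. Hence

$$v_k^{p/2}\le C^p\rho^{p-2}\,v_k\,e^{|w|^2/(4\sigma^2)}.$$

The last factor turns the density of $w$ into $2^{n/2}$ times the $\mathcal N(0,2\sigma^2I)$ density. Lemma 4, applied with $\sqrt2\sigma$, bounds the conditional expectation by $C^p\rho^{p-1}\lambda/\sigma$. Jensen's and Young's inequalities now give, for any $\varepsilon>0$,

$$\|\sqrt{v_k}\|_p\le C(\lambda/\sigma)^{1/p}\|\rho\|_p^{1-1/p}\le\varepsilon\|\rho\|_p+C^p\varepsilon^{1-p}\lambda/\sigma.$$

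*Step 3: Closing the recursion.* Insert this in (11), with $\varepsilon$ small and independent of $p$. Using $\sqrt\lambda\le\sigma+\lambda/\sigma$, we obtain, for some $\beta<1$,

$$\|W(\hat x_{k+1})\|_p\le\beta\|W(\hat x_k)\|_p+C\sqrt p\,\sigma+e^{Cp}\lambda/\sigma.$$

Since $|\hat x_1|\le C(|x_0|+\sqrt\lambda)$, iteration proves (9). For fixed $\lambda,\sigma,x_0$, it follows that $\|x_k\|_p\le e^{C'p}$. Markov's inequality with $p=\log r/(2C')$ gives (10). ∎

### D. Log-Normal Tails at Every Prediction Horizon

Example 1 is nonsmooth, has horizon one, and uses no warm start. The heavy tail needs none of these features. From here on, constants may also depend on $\lambda,\sigma,x_0$ and $\Psi$.

**Example 2.** Let $x=(z,y)$, $\langle t\rangle=\sqrt{1+t^2}$ and $\Delta=\langle z\rangle-\langle y\rangle$. Define

$$G(x)=\tfrac34z+\tfrac12\Delta,\qquad f(x,u)=(G(x),\ y+u),$$

$$\ell=|x|^2+u^2,\qquad V_f=20z^2+3y^2+25\Delta^2.$$

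One may think of a skier whose speed $z$ is reduced by turning either way.

Assumption 2 holds because $\partial_zG\in(1/4,5/4)$ and $|\partial_yG|<1/2$. By convexity,

$$G^2\le\tfrac34z^2+\Delta^2.\tag{12}$$

Steering to $(G,G)$ thus gives $\ell+V_f(f)\le z^2+3y^2+25G^2\le V_f(x)$, and Assumption 1 follows.

**Lemma 5 (Repelling Edges).** In Example 2, fix any $N,\lambda,\Sigma_\epsilon,D$. There are $\varepsilon\in(0,1/10]$ and $z_*$ such that, for $z\ge z_*$ and $|\bar U|\le D$,

$$\pm(y+u^\infty)\ge3\varepsilon z\qquad\text{when }y=\pm\varepsilon z.$$

*Proof.* Define $H_\infty(x,U)$ from $H$ by replacing $\langle\cdot\rangle$ with $|\cdot|$, in both the dynamics and the cost, and $\bar U$ with $0$. Then $\sqrt{H_\infty}$ is positively homogeneous of degree one and is at least $c|U|$. Both $\sqrt H$ and $\sqrt{H_\infty}$ are Euclidean norms of vectors whose corresponding entries differ by bounded amounts. Hence $|\sqrt H-\sqrt{H_\infty}|\le C$. Parametrize $U$ by the predicted values $y_1,\dots,y_N$.

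*Step 1: At $x=(1,0)$, no minimizer of $H_\infty$ has $y_1=0$.* Here $z_1=5/4$. If $N=1$, moving $y_1$ from $0$ to a small $t$ lowers $25(z_1-|y_1|)^2$ to first order in $|t|$. The other terms increase by $O(t^2)$.

If $N\ge2$ and $y_1=0$, then $z_2=25/16$. Replace $y_1$ by a small $t\ne0$ with $ty_2\ge0$, and multiply $y_2,\dots,y_N$ by $\vartheta=1-|t|/(2z_2)$. This multiplies $x_2,\dots,x_N$ by $\vartheta$, and the positive cost from stage two onward by $\vartheta^2$. The earlier terms increase by at most $O(t^2)$, because $(\vartheta y_2-t)^2\le y_2^2+t^2$. In both cases the total decreases.

*Step 2: The sign near the axis.* By continuity and coercivity, there is a $\theta>0$ such that every minimizer at $(1,\varepsilon)$ has $|y_1|\ge\theta$, for all small $\varepsilon>0$. Negating $y_1,\dots,y_N$ changes only the term in $(y_1-\varepsilon)^2$, so in fact $y_1\ge\theta$. Fix such an $\varepsilon\le\min\{\theta/4,1/10\}$.

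*Step 3: Passing to the mean.* Let $Q(U)$ be $\sqrt{H_\infty((1,\varepsilon),U)}$ minus its minimum. The closed set $\{y_1\le7\varepsilon/2\}$ contains no minimizer, so $Q\ge c(1+|U|)$ there. At $x=(z,\varepsilon z)$, homogeneity and (2) give $\mathbb E_\nu Q(U/z)\le C/z$. Therefore

$$\mathbb E_\nu(7\varepsilon/2-y_1/z)_+\le C/z.$$

For large $z$, this gives $y+u^\infty=\mathbb E_\nu y_1\ge3\varepsilon z$. The other edge follows by reflecting $y$, $U$ and $\bar U$. ∎

**Theorem 3 (Sharp Tail and Localization Laws).** Apply infinite-sample MPPI to Example 2, with any $N,\Sigma_\epsilon,\sigma,x_0$ and any warm start satisfying Assumption 3.

(i) For every $\lambda>0$ and $r\ge2$, $\ \sup_k\Pr(|x_k|\ge r)\ge e^{-C\log^2r}$.

(ii) Let $\lambda\le\lambda_0$, with $\lambda_0$ from Theorem 2. For all large $r$ and all $k\ge C\log r$,

$$e^{-C\log^2r}\le\Pr(|x_k|\ge r)\le e^{-c\log^2r}.\tag{13}$$

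Moreover, almost surely, for all large $T$,

$$e^{c\sqrt{\log T}}\le\max_{k\le T}|x_k|\le e^{C\sqrt{\log T}}.\tag{14}$$

*Proof.* Enlarge $z_*$ so that $z_*\ge\max\{15,1/\varepsilon\}$, and let $\mathcal K=\{z\ge z_*,\ |y|\le\varepsilon z\}$. If $x\in\mathcal K$ and $|w|\le1$, then $1.1z\le z^+\le1.5z$. By Lemma 5, the edges $y=\pm\varepsilon z$ are mapped to points with $\pm y^+>\varepsilon z^+$.

*Step 1: An interval of escaping states.* Fix $K\ge1$, $z_1\in[z_*,z_*+1]$, and $w_1,\dots,w_{K-1}$ of norm at most one. The warm start $\bar U_1$ does not depend on $w_0$. Regard the later states as functions of $y_1\in I_1=[-\varepsilon z_1,\varepsilon z_1]$.

We construct compact intervals $I_1\supset\dots\supset I_K$ such that $x_1,\dots,x_j\in\mathcal K$ on $I_j$, and $y_j/z_j$ equals $-\varepsilon$ and $\varepsilon$ at its ends. Given $I_j$, the continuous function $y_{j+1}/z_{j+1}$ runs from below $-\varepsilon$ to above $\varepsilon$. The intermediate value theorem supplies $I_{j+1}$. On $I_K$ we have $z_K\ge1.1^K$.

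*Step 2: Its length.* Differentiating the Gibbs mean gives

$$\partial_x\hat U=-\lambda^{-1}\operatorname{Cov}_\nu(U,\nabla_xJ),\qquad\partial_{\bar U}\hat U=\operatorname{Cov}_\nu(U)(I_N\otimes\Sigma_\epsilon^{-1}).$$

Since $|\nabla_xJ|\le C(|x|+|U|)$, both are $O(1+|x|^2)$ by (3). The update of $(x,\bar U)$ is therefore $Cr^2$-Lipschitz on $\{|x|\le r,\ |\bar U|\le D\}$ for $r\ge1$.

On $I_K$ we have $|x_j|\le C\,1.5^j$, so $y_1\mapsto y_K$ is $e^{CK^2}$-Lipschitz there. Its values at the two ends differ by at least $2\varepsilon z_*\ge2$. Hence $|I_K|\ge e^{-CK^2}$.

For $x_0$ in a fixed ball, the density of $x_1$ is bounded below on the bounded region used in Step 1. The restrictions on the later noises have probability at least $e^{-CK}$. Fubini's theorem gives

$$\Pr(|x_K|\ge1.1^K)\ge e^{-CK^2},\tag{15}$$

uniformly over that ball and over $|\bar U_0|\le D$. This proves (i).

*Step 3: Repeated attempts.* Let $\lambda\le\lambda_0$. The pair $(x_k,\bar U_k)$ is a time-homogeneous Markov chain. By (9), from any state with $|x|\le r$, the state at each time $k\ge C\log r$ lies in a fixed ball with probability at least $1/2$.

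Follow this by (15), with $K=\lceil\log r/\log1.1\rceil$. This proves the lower bound in (13) from every state with $|x|\le r$, for $k\ge k_r:=\lceil C\log r\rceil$. The upper bound is (10).

Splitting time into blocks of length $k_r$ gives

$$\Pr\Big(\max_{k\le T}|x_k|<r\Big)\le\big(1-e^{-C\log^2r}\big)^{\lfloor T/k_r\rfloor}.$$

For $r=e^{c\sqrt{\log T}}$ with small $c$, this is eventually below $e^{-\sqrt T}$. By (10), $\Pr(|x_k|\ge e^{C\sqrt{\log k}})\le k^{-2}$ for large $C$ and $k$. The Borel–Cantelli lemma proves both sides of (14). ∎

**Remark 1 (Localization Level).** Lemma 5 of [1] chooses a sublevel set of $J^*$ that contains the trajectory up to time $T$ with probability $1-\delta$. For fixed $\delta$, (14) shows that the smallest such level in Example 2 is $\exp\Theta(\sqrt{\log T})$. By Lemma 1 above, nominal MPC needs only $O(\log T)$.

### E. Contraction Cannot Replace Invertibility

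**Proposition 1 (Divergence Under a Contracting Reference).** There is an analytic problem with $n=2$ and $m=N=1$ that satisfies Assumption 1 and has the following properties.

(i) For every $x$, $J(x,\cdot)$ has a unique minimizer, at which its second derivative is bounded below by a positive constant.

(ii) Nominal MPC is globally contracting in a metric $I\preceq\mathcal M(x)\preceq16I$.

(iii) For all $\lambda,\Sigma_\epsilon,\sigma>0$ and every $x_0$, infinite-sample MPPI with $\bar U_k=0$ satisfies $\liminf_k(4/5)^k|x_k|>0$ almost surely.

*Proof.* Keep $G,\Delta,\ell$ from Example 2, but let $f(x,u)=(G(x),u)$. Put

$$\psi(z,y)=\Delta^2+(y-z)^2e^{-z^2-y^2}.$$

There is a $\gamma$ with $y^2\le\gamma(z^2+\psi)$. For $|x|\le1$, this follows from $y^2\le2z^2+2(y-z)^2$. For $|x|\ge1$, it follows from $|y|\le1+|z|+|\Delta|$, since $z^2+\Delta^2$ is bounded away from zero there. Define

$$V_f=K_0z^2-y^2+K_1\psi,\qquad K_0=4(1+2\gamma),\quad K_1=K_0+2\gamma.$$

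*Part (i).* With $\zeta=G(x)$,

$$J(x,u)=|x|^2+K_0\zeta^2+K_1\psi(\zeta,u).$$

The unique minimizer is $u=\zeta$, where $\partial_u^2J=2K_1(\zeta^2/\langle\zeta\rangle^2+e^{-2\zeta^2})\ge c$. By (12),

$$V_f-J^*\ge2\gamma(z^2+\psi)-2y^2\ge0.$$

Thus $V_f$ is a CLF and $V_f\ge|x|^2$. Since $|\nabla V_f|\le C|x|$, Assumption 1 holds.

*Part (ii).* The nominal closed loop is $F(x)=G(x)\mathbf 1$, where $\mathbf 1=(1,1)^\top$. Take $\mathcal M=I+8\nabla G\nabla G^\top$. Since $\mathbf 1^\top\nabla G=3/4$ on the diagonal,

$$DF^\top\mathcal M(F(x))DF=\tfrac{13}2\nabla G(x)\nabla G(x)^\top\preceq\tfrac{13}{16}\mathcal M(x).$$

The bounds on $\mathcal M$ follow from $|\nabla G|^2\le29/16$.

*Part (iii).* The Gibbs density is almost even:

$$\Big|\log\frac{\nu(-u)}{\nu(u)}\Big|=\frac{4K_1}\lambda|u\zeta|e^{-u^2-\zeta^2}\le Ce^{-\zeta^2/2}.$$

It depends on $x$ only through $\zeta$, so (3), applied at $\tfrac43\zeta\mathbf 1$, gives $\mathbb E_\nu|u|\le C(1+|\zeta|)$. Hence

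$$|u^\infty|=\tfrac12\Big|\int u\,\big(\nu(u)-\nu(-u)\big)\,du\Big|\le C(1+|\zeta|)e^{-\zeta^2/2}\le C.$$

For $k\ge1$, it follows that $|y_k|\le C+|w_{k-1}^{(2)}|$ and

$$z_{k+1}\ge\max\{\tfrac54z_k,\tfrac14z_k\}-\xi_k,\qquad\xi_k=C+|w_{k-1}^{(2)}|+|w_k^{(1)}|.$$

The second entry of the maximum gives $\sup_k\mathbb E(z_k)_-<\infty$. So the events $B_k=\{z_k\ge-\rho,\ |y_k|\le\rho\}$ have probability at least $1-C/\rho$. They therefore occur infinitely often with at least that probability.

By the first entry, the event $A=\{\liminf_k(4/5)^kz_k>0\}$ occurs whenever

$$z_{k+1}>\sum_{j\ge1}(4/5)^j\xi_{k+j}.$$

The sum is almost surely finite, and its law does not depend on $k$. It is independent of $(w_0,\dots,w_{k-1},w_k^{(1)})$. On $B_k$ we have $z_{k+1}\ge w_k^{(1)}-C_\rho$, and thus $\Pr(A\mid w_0,\dots,w_{k-1})\ge c_\rho>0$.

By Lévy's zero–one law, $A$ holds almost surely on the event that $B_k$ occurs infinitely often. Letting $\rho\to\infty$ gives $\Pr(A)=1$. ∎

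## V. Discussion

### A. Comparison with Earlier Certificates

| | Yoon and Kim [1] | Lei et al. [4] | Theorem 2 |
|---|---|---|---|
| Contraction | required | not required | not required |
| Unique minimizer | required | required | not required |
| Plant | Lipschitz, noisy | locally Lipschitz, noise-free | additive input, invertible drift, noisy |
| Samples | finite | finite | infinite |
| Guarantee | localized mean, finite horizon | semi-global recurrence | all moments, global, all time |

Our examples are consistent with Theorem 1 of [1] and limit its extensions. Corollary 1 shows that, without uniqueness and contraction, the floor cannot be a sum of separately vanishing temperature, noise and sampling terms. Theorem 3 shows that the sub-Gaussian concentration of nominal MPC need not be inherited. Proposition 1 shows that, under the structural assumptions of [1] alone, the finite horizon cannot be removed even with unlimited samples and no actuator limit.

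### B. Scope

The constants in the exponents of (5) and (9) are not matched. Theorem 1 bounds the peak over time from the equilibrium, which is what the floor in a certificate must dominate. We do not prove that this level persists as $k\to\infty$, although the tail in Theorem 3 does.

Theorem 2 uses noise in every state direction and a warm start chosen before the latest noise is observed. It makes no infinite-horizon claim for a fixed number of samples.

## VI. Conclusion

For additive-input plants with invertible drift, under Assumptions 1–3, a CLF terminal cost is enough for low-temperature infinite-sample MPPI to inherit global practical stability. The worst-case floor has order $\sqrt p\,\sigma+e^{\Theta(p)}\lambda/\sigma$, because the process noise is what breaks ties between competing plans. For each fixed moment, keeping the floor at the nominal order $\sigma$ throughout this class requires $\lambda=O(\sigma^2)$, and this condition also suffices.
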